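# The Graded Tree Joint Replenishment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** In the submodular joint replenishment problem, known demands for $N$ item types must be met on time over $T$ periods. Each order incurs a setup cost that is a monotone submodular function of the item types it contains, and ordering early incurs holding costs. Cheung, Elmachtoub, Levi, and Shmoys obtained constant guarantees for three setup cost structures, the tree, laminar, and cardinality cases, by three different algorithms. We ask whether these cases belong to one model, and whether a constant guarantee survives when they are nested inside one another.

We show that the answer to both questions is yes. All three cases are instances of a tree model in which each process runs at one of several ordered grades, never above the grade of its parent, and each grade has an arbitrary nonnegative cost. For time-invariant setup costs and monotone holding costs, we give a deterministic 7.6-approximation algorithm for this model, whatever the depth of the tree and the number of grades. The same guarantee follows for nondecreasing, piecewise linear, concave costs that are added and composed along a single tree, where the best guarantee we know of was $O(\log\log\min\{N,T\})$. In contrast, the standard linear program has an unbounded integrality gap for the sum of two tree costs.

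**Keywords** Inventory Management · Approximation Algorithm · Joint Replenishment Problem · Concave Costs · Integrality Gap

## 1 Introduction

The *joint replenishment problem (JRP)* extends the lot sizing model of Wagner and Whitin (1958) to several item types that share the cost of an order. In the *submodular JRP* of Cheung et al. (2016), the shared cost may be any monotone submodular function of the item types ordered. No constant factor approximation algorithm is known at that level of generality, so Cheung et al. singled out three special cases. In the *tree* case, an item type needs every process on a root-to-leaf path. In the *laminar* case, it needs any one machine from a nested family. In the *cardinality* case, the cost is a concave function of the number of item types. They treated these cases with unrelated methods and remarked that no mathematical connection among them was apparent.

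A single facility can exhibit all three effects. A department may pay a fixed charge to open, choose between one flexible machine and several specialized ones, and enjoy economies of scale on each machine. This raises a natural question: can the three structures be mixed along a hierarchy, to any depth, without losing a constant guarantee? Combining the known algorithms does not settle it. The laminar algorithm is an exact dynamic program, the other two round different linear programs, and even a small loss at each level would compound with the depth.

In the *graded tree JRP*, the item types are the leaves of a rooted tree of processes. In each period a process is either idle or runs at one of $G$ grades, which might represent speeds, tolerances, or equipment sizes. A process cannot run at a higher grade than its parent. The cost of a process is an arbitrary nonnegative function of its grade, so a high grade may be expensive upstream and save money downstream. The tree JRP is the case $G=1$. Less obviously, the laminar and cardinality JRPs are also special cases.

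Our main result is a deterministic 7.6-approximation algorithm for the graded tree JRP (Theorem 1). Here and throughout, setup costs are the same in every period and ordering earlier never lowers a holding cost. The algorithm cuts a fractional solution into thin slices and draws one random threshold for each pair of slices. At each node, the thresholds determine the time intervals in which the process must be run. Since all nodes share the thresholds, a node always finds its parent running where it is needed. We choose their distribution so that each slice causes, in expectation, a number of setups at most proportional to its thickness. Each node is then charged directly to its own fractional cost, and nothing is lost from one level to the next.

In the *concave tree JRP*, each process receives a workload from its children, pays a concave function of that workload, and passes another concave function of it to its parent. This model contains every nesting of the three cases along one tree, as well as quantity discounts at the level of the item, the product family, and the whole order. For explicitly given nondecreasing piecewise linear functions, we reduce it to the graded tree JRP and again obtain a ratio of 7.6 (Theorem 2). This ratio does not improve on the algorithms tailored to the three original cases; its value lies in the range of costs it covers.

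Finally, in the *two-tree JRP* the setup cost is the sum of two tree costs defined on different trees. We show that the standard linear program then has an unbounded integrality gap, even when each item type needs just two tools (Theorem 3). Our bound on this gap therefore cannot be extended from one hierarchy to two.

### 1.1 Literature Review

The JRP is NP-hard already for additive setup costs (Arkin et al. (1989)). Cheung et al. (2016) obtained ratios of 3 and 5 for the tree and cardinality cases, and solved the laminar case exactly. A ratio of 2 for the tree case, based on the assembly algorithm of Levi et al. (2006), is reported in Bienkowski et al. (2013). For general submodular costs, Bosman and Olver (2020) improved on Nagarajan and Shi (2016) with a ratio of $O(\log\log\min\{N,T\})$. To our knowledge, this was also the best bound for general graded and concave trees.

Several papers treat concave costs with one level of aggregation. Magnanti and Stratila (2012) give a 4-approximation for concave individual ordering costs and a fixed joint cost. Chen et al. (2022) give a constant competitive online algorithm for a concave function of the total weight of the item types. The work closest to ours is Levi et al. (2026), in which the cost is a function with diminishing returns of the total weights in $k$ disjoint categories. Their ratio is $8k+1$. Our results lower this to $7.6k$ (Corollary 2), and remove the dependence on $k$ when the categories interact through a concave tree. Compositions of concave functions are studied as *deep submodular functions* by Bilmes and Bai (2017). For the related submodular facility location problem, Elmachtoub et al. (2026) prove an unbounded integrality gap using metrics built from random graphs.

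We use several earlier ideas. Placing orders of a node only where its parent has been ordered follows the tree algorithm of Cheung et al. (2016). Scanning fractional orders by level resembles the water-filling procedure of Levi et al. (2026). Bounding the expected charge to each fractional piece is the principle of quasi-uniform sampling (Varadarajan (2010)), and our count of minimal intervals is in the style of Clarkson and Shor (1989). Section 4 combines the standard tangent-line description of concave functions with a layered encoding of ordered labels, in the spirit of Ishikawa (2003). Section 5 adapts a Ramsey argument used for private learning by Alon et al. (2019). The main new ingredient is the system of shared thresholds, which keeps the roundings at different nodes compatible.

Section 2 defines the graded tree JRP and its linear program, and Section 3 presents the algorithm. Sections 4 and 5 treat the concave tree and two-tree problems. Section 6 lists open questions.

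## 2 Graded Tree JRP

### 2.1 Model

Let $\mathcal N=\{1,\dots,N\}$ be the item types and $1,\dots,T$ the periods. The set $\mathcal D$ consists of the pairs $(i,t)$ with positive demand $d_{it}$, and we assume that every item type appears in $\mathcal D$. Serving $(i,t)$ from an order of $i$ in period $s\le t$ incurs a holding cost $H^i_{st}\ge 0$, which is nonincreasing in $s$. Ordering a set $S\subseteq\mathcal N$ in any period costs $K(S)$, where $K$ is monotone and submodular with $K(\emptyset)=0$. All demands must be served, and OPT denotes the least total cost of doing so. Since every item type is ordered at least once, subadditivity gives $K(\mathcal N)\le \mathrm{OPT}$.

A *graded tree* consists of a tree $\mathcal T$ with root $r$ and leaf set $\mathcal N$, an integer $G\geq 1$, and a table of costs $K_j(g)\in[0,\infty]$ for $j\in\mathcal T$ and $g=1,\dots,G$. We set $K_j(0)=0$. The parent of $j$ is denoted by $j'$, and its distance from the root by $dep(j)$. A *grading* is a vector $\ell\in\{0,\dots,G\}^{\mathcal T}$ with $\ell_j\le \ell_{j'}$ for all $j\ne r$. It *produces* item type $i$ if $\ell_i\ge1$. The setup cost is

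$$K(S)=\min\Big\{\sum_{j\in\mathcal T}K_j(\ell_j)\;:\;\ell\text{ is a grading that produces every } i\in S\Big\}.$$

This can be evaluated by dynamic programming over the tree. We assume that $K(\mathcal N)$ is finite.

**Lemma 1** *The graded tree JRP is a special case of the submodular JRP.*

*Proof* Monotonicity and $K(\emptyset)=0$ are immediate. Take optimal gradings for $S_1$ and $S_2$. Their coordinatewise maximum is a grading that produces $S_1\cup S_2$, and their minimum is a grading that produces $S_1\cap S_2$. At each node the new pair uses the same two grades as the old pair, so the total cost is unchanged. $\square$

**Lemma 2** *The tree, laminar, and cardinality JRPs are graded tree JRPs of polynomial size.*

*Proof* In the tree JRP, $K(S)$ is the total cost of the nodes on the paths from the root to $S$. This is the case $G=1$.

In the cardinality JRP, $K(S)=\psi(|S|)$ with $\psi$ concave and nondecreasing and $\psi(0)=0$. Take a star with $G=N$, and let $b_g=\psi(g)-\psi(g-1)$. At grade $g$, the root costs $\psi(g)-gb_g\ge0$ and each leaf costs $b_g$. Since $b_g$ is nonincreasing, it is optimal to give the leaves in $S$ the grade of the root. For $S\neq\emptyset$ the cost is $\min_g\{\psi(g)+(|S|-g)b_g\}$, which equals $\psi(|S|)$ by concavity.

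In the laminar JRP, there is a laminar family of machines $F\subseteq\mathcal N$ with costs $\kappa_F$, and $K(S)$ is the cost of a cheapest cover of $S$. Add $\mathcal N$ as a machine of infinite cost if it is absent. Take the inclusion tree of the machines, and attach each item type as a leaf below the smallest machine containing it. Let $G=1+\max_j dep(j)$, and call $g_j=G-dep(j)$ the *own grade* of $j$. A machine $F$ costs $\kappa_F$ at its own grade and nothing at other grades. A leaf $i$ costs $\infty$ at grades $1,\dots,g_i$ and nothing at higher grades.

Suppose that a grading of finite cost produces $i$. Then $\ell_i>g_i$, while $\ell_r\le g_r$. Let $F$ be the deepest ancestor of $i$ with $\ell_F\le g_F$. Its child $k$ on the path to $i$ has $\ell_k\ge g_k+1=g_F$, so $\ell_F=g_F$. Hence the machines that are paid for cover all item types produced.

Conversely, take a cheapest cover of $S$, whose machines we may assume are disjoint. Give each chosen machine $F$ and all its descendants the grade $g_F$. Give every other node the largest own grade of a chosen machine below it, or 0 if there is none. This grading produces $S$ and pays only for the chosen machines. $\square$

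Grades also describe item types that need only part of their path. Suppose that $i$ needs just those nodes on its path whose depth is at least $h_i$, where $h_i\le dep(i)$. With own grades as above, charge node $j$ its setup cost at every grade $g\ge g_j$, and give leaf $i$ infinite cost at positive grades below $G-h_i$. Then $K(S)$ is the total cost of the nodes needed by $S$. In particular, the model covers a production line on which each item type uses a contiguous stretch of stations.

From now on, we replace each $K_j(g)$ by $\min\{K_j(g),K(\mathcal N)\}$. This leaves $K$ unchanged, because a grading that uses a modified entry costs at least $K(\mathcal N)$.

### 2.2 Integer Programming Formulation

Let $y_s^{jg}$ indicate that node $j$ runs at grade at least $g$ in period $s$, with the convention $y_s^{j,G+1}=0$. Let $x^i_{st}$ indicate that $(i,t)$ is served from period $s$. With binary variables, the following program describes the graded tree JRP. We use (P-G) for its relaxation, in which all variables lie in $[0,1]$.

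$$\begin{aligned}
\text{minimize}\quad&\sum_{s=1}^T\sum_{j\in\mathcal T}\sum_{g=1}^G K_j(g)\big(y_s^{jg}-y_s^{j,g+1}\big)+\sum_{(i,t)\in\mathcal D}\sum_{s=1}^tH^i_{st}x^i_{st}&&\text{(P-G)}\\
\text{subject to}\quad&\textstyle\sum_{s=1}^t x^i_{st}=1,\qquad (i,t)\in\mathcal D&&(1)\\
&x^i_{st}\le y_s^{i1},\qquad (i,t)\in\mathcal D,\ s\le t&&(2)\\
&y_s^{j,g+1}\le y_s^{jg},\qquad \text{all } s,\ j,\ g&&(3)\\
&y_s^{jg}\le y_s^{j'g},\qquad \text{all } s,\ j\ne r,\ g&&(4)
\end{aligned}$$

The standard relaxation of the submodular JRP has a variable $y_s^S$ for each period and each set of item types:

$$\begin{aligned}
\text{minimize}\quad&\sum_{s=1}^T\sum_{S\subseteq\mathcal N}K(S)y_s^S+\sum_{(i,t)\in\mathcal D}\sum_{s=1}^tH^i_{st}x^i_{st}&&\text{(P)}\\
\text{subject to}\quad&(1),\qquad x^i_{st}\le\textstyle\sum_{S\ni i}y_s^S\ \text{ for }(i,t)\in\mathcal D,\ s\le t,\qquad x,y\ge0.
\end{aligned}$$

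If $K$ is monotone and submodular and can be evaluated in polynomial time, then an optimal solution of (P) with polynomial support can be found in polynomial time (Cheung et al. (2016), Section 2.2). We write $Z_G$ and $Z_P$ for the optimal values of the two programs.

**Lemma 3** $Z_G\le Z_P\le\mathrm{OPT}$.

*Proof* The second inequality holds because (P) is a relaxation. For the first, take a solution of (P) and an optimal grading $\ell^S$ for each $S$. Keep $x$, and set $y_s^{jg}=\min\{1,\sum_{S:\ell^S_j\ge g}y_s^S\}$. Constraints (1)–(4) hold. Moreover, $y_s^{jg}-y_s^{j,g+1}\le\sum_{S:\ell^S_j=g}y_s^S$, so the cost does not increase. $\square$

## 3 Approximating the Graded Tree JRP

Fix an optimal solution $(x,y)$ of (P-G). For a single grade $g$, the variables $y_s^{jg}$ are nested along the tree and could be rounded as in the tree JRP. However, rounding each grade separately would charge $K_j(g)$ to all of $y_s^{jg}$, whereas the objective pays this cost only on $y_s^{jg}-y_s^{j,g+1}$. We therefore round all grades together.

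### 3.1 The LP Rounding Algorithm

Let $M\ge3$ be an integer. For each period $s$ and each $m=1,\dots,M$, we create a *slice* numbered $a=(s-1)M+m$, with period $\tau(a)=s$. Let $\ell^a_j$ be the largest $g$ with $\lceil My_s^{jg}\rceil\ge m$, or 0 if there is none. By (4), $\ell^a$ is a grading. By (3), the set

$$W_j^g=\{a:\ell^a_j\ge g\},\qquad g=1,\dots,G,$$

contains exactly $\lceil My_s^{jg}\rceil$ slices of period $s$. Note that $W_j^g\subseteq W_{j'}^g$.

Next we define the thresholds. Let $\beta=1-2/M$ and $\rho_0=1$, and for $n=1,\dots,M$ let

$$\rho_n=\beta\,\frac{M-n}{M-n+3},\qquad \pi_n=\frac{\rho_n}{\rho_{n-1}}.$$

Explicitly,

$$\pi_1=\Big(1-\frac2M\Big)\Big(1-\frac3{M+2}\Big),\qquad \pi_n=1-\frac{3}{(M-n+1)(M-n+3)}\quad(2\le n\le M).\tag{5}$$

Thus $1>\pi_2>\dots>\pi_M=0$. For every pair of slices $a\le b$ we draw an independent *threshold* $\theta_{ab}$. If $a=b$, it is $\infty$ with probability $\pi_1$ and 1 otherwise. If $a<b$, it takes values in $\{2,\dots,M\}$, with $\Pr[\theta_{ab}>n]=\pi_n$ for $n=2,\dots,M$.

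Given a set $W$ of slices, the interval $[a,b]$ is *active in $W$* if

$$a,b\in W\quad\text{and}\quad |W\cap[a,b]|\ge\theta_{ab}.$$

Two properties follow from the definition.

- **(A1)** An interval that is active in $W$ is active in every superset of $W$.
- **(A2)** If $a,b\in W$ and $|W\cap[a,b]|\ge M$, then $[a,b]$ is active in $W$.

An interval active in $W$ is *minimal in $W$* if none of its proper subintervals is active in $W$. For $v\in W$, let $New(W,v)$ be the set of intervals that are minimal in $W$ and are not active in $W\setminus\{v\}$.

At each node, the algorithm adds the slices to a set $W$ from the highest grade down, and makes at most one setup for each new interval. The grade it gives to node $j$ in period $s$ is denoted by $z_s^j$.

**Algorithm 1:** LP rounding algorithm for the graded tree JRP

```
Solve (P-G), form the slices, and draw the thresholds
Set z_s^j := 0 for all periods s and nodes j

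for each node j, parents before children, do
    W := empty set
    for each slice v with ℓ^v_j ≥ 1, by nonincreasing ℓ^v_j (ties by number), do
        g := ℓ^v_j and W := W ∪ {v}
        for each interval [a,b] in New(W,v) do
            Choose s in [τ(a), τ(b)] with z_s^{j'} ≥ g
                (if j is the root, choose any s in this range)
            if z_s^j = 0 then set z_s^j := g

In each period s, order the item types i with z_s^i ≥ 1
Assign each demand to the last order of its item type by its due date
```

### 3.2 Analysis

We begin by showing that the algorithm is well defined for every outcome of the thresholds.

**Lemma 4** *The period $s$ required by Algorithm 1 always exists, and each vector $z_s$ is a grading. Moreover, if $[a,b]$ is active in $W_j^g$, then $z_s^j\ge g$ for some $s\in[\tau(a),\tau(b)]$.*

*Proof* We use induction from the root down. Suppose that $j\neq r$ and that slice $v$ is being processed with $g=\ell^v_j$. The current set satisfies $W\subseteq W_j^g\subseteq W_{j'}^g$. By (A1), each interval in $New(W,v)$ is active in $W_{j'}^g$, so the statement for $j'$ supplies the period $s$. This choice of $s$ ensures that $z_s^j\le z_s^{j'}$.

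Now let $j$ be any node. We claim that after $v$ is processed, every interval $[a,b]$ active in $W$ has a period $s\in[\tau(a),\tau(b)]$ with $z_s^j\ge\ell^v_j$. Every active interval contains a minimal one and $\tau$ is nondecreasing, so we may assume that $[a,b]$ is minimal. If it is active in $W\setminus\{v\}$, then the claim for the previous slice applies, since that slice has grade at least $\ell^v_j$. Otherwise it belongs to $New(W,v)$. In the period chosen for it, $z_s^j$ is either set to $\ell^v_j$ or was set earlier to a value at least as large. This proves the claim.

If $W_j^g$ is nonempty, then $W=W_j^g$ just after its last slice is processed, and the claim gives the final statement. $\square$

The next lemma records the probabilities needed for both cost bounds. Let $Q=M(M+1)(M+2)$.

**Lemma 5** *Let $A$ be a fixed set of $n\le M$ slices. The probability that no interval is active in $A$ is*

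$$U_n=\beta^n\,\frac{(M-n)(M-n+1)(M-n+2)}{Q}\le 1-\frac nM.$$

*If $n\ge2$, the probability that no interval other than $[\min A,\max A]$ is active in $A$ is $U_{n-1}\rho_{n-1}$.*

*Proof* For $k=1,\dots,n$, exactly $n-k+1$ intervals have both endpoints in $A$ and contain $k$ slices of $A$. Each is inactive with probability $\pi_k$, independently of the others. The first probability is therefore $\prod_{k=1}^n\pi_k^{n-k+1}=\prod_{k=1}^n\rho_k$, which telescopes to $U_n$. The second is $\prod_{k=1}^{n-1}\pi_k^{n-k+1}=U_{n-1}\rho_{n-1}$. $\square$

**Lemma 6** *Algorithm 1 always serves every demand $(i,t)$, and the expected holding cost of this demand is at most $\sum_{s\le t}H^i_{st}x^i_{st}$.*

*Proof* By (1) and (2), $W_i^1$ contains at least $M$ slices with period at most $t$. Let $a_1>\dots>a_M$ be the $M$ largest of them. Put $\eta_0=0$ and $\eta_n=H^i_{\tau(a_n),t}$, so that $\eta_0\le\eta_1\le\dots\le\eta_M$. Let $R$ be the least $n$ such that some interval is active in $\{a_1,\dots,a_n\}$. By (A2), $R\le M$. By (A1) and Lemma 4, item type $i$ is ordered in $[\tau(a_R),t]$. Hence the demand is served at a holding cost of at most $\eta_R$.

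The periods in $(\tau(a_n),t]$ contain at most $n-1$ slices of $W_i^1$, so (2) gives $\sum_{\tau(a_n)<s\le t}x^i_{st}\le(n-1)/M$. By Lemma 5 and (1),

$$\Pr[R\ge n]=U_{n-1}\le1-\frac{n-1}M\le\sum_{s\le\tau(a_n)}x^i_{st}.$$

Consequently,

$$\mathbb E[\eta_R]=\sum_{n=1}^M(\eta_n-\eta_{n-1})\Pr[R\ge n]\le\sum_{s\le t}x^i_{st}\sum_{n:\,\tau(a_n)\ge s}(\eta_n-\eta_{n-1})\le\sum_{s\le t}x^i_{st}H^i_{st}.$$

In the last step, the inner sum is either empty or telescopes to the holding cost from a period no earlier than $s$. $\square$

We now prove the key estimate. It holds for every set $W$, which is why the ranking of the slices may change arbitrarily from node to node. Let $\alpha=8-3e^{-2}<7.594$.

**Lemma 7** *For every fixed set $W$ of slices and every $v\in W$, we have $\mathbb E\,|New(W,v)|\le\alpha/M$.*

*Proof* An interval $[a,b]\in New(W,v)$ has both endpoints in $W$. It also contains $v$, since otherwise deleting $v$ would leave it active. We classify the candidate intervals by $n=|W\cap[a,b]|$. By (A2), a candidate with $n>M$ is never minimal. The only candidate with $n=1$ is $[v,v]$, which by (5) is active with probability $1-\pi_1\le5/M$.

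Let $2\le n\le M$ and write $m=M-n$. Apply Lemma 5 to $A=W\cap[a,b]$. The probability that no proper subinterval of $[a,b]$ is active in $W$ is

$$V_n=U_{n-1}\rho_{n-1}=\beta^n\,\frac{(m+1)^2(m+2)(m+3)}{(m+4)\,Q},$$

and this event is independent of $\theta_{ab}$.

At most two candidates with this value of $n$ have $v$ as an endpoint. Each is active with probability $1-\pi_n$, so together they contribute at most

$$2(1-\pi_n)V_n=\frac{6\beta^n}{Q}\cdot\frac{(m+1)(m+2)}{m+4}\le\frac{6\beta^n}{Q}(m+1).$$

At most $n-2$ candidates have $a<v<b$, which requires $n\ge3$. Such a candidate is active in $W$ but not in $W\setminus\{v\}$ exactly when $\theta_{ab}=n$. By (5), this has probability

$$\pi_{n-1}-\pi_n=\frac{3(2m+5)}{(m+1)(m+2)(m+3)(m+4)}.$$

Each of these candidates therefore contributes

$$(\pi_{n-1}-\pi_n)V_n=\frac{3\beta^n}{Q}\cdot\frac{(2m+5)(m+1)}{(m+4)^2}\le\frac{6\beta^n}{Q}.$$

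Since $(m+1)+(n-2)=M-1$, the total for this value of $n$ is at most $6\beta^n(M-1)/Q\le6\beta^n/M^2$. Using $\beta\le e^{-2/M}$, we conclude that

$$\mathbb E\,|New(W,v)|\le\frac5M+\frac6{M^2}\int_0^Me^{-2u/M}\,du=\frac{5+3(1-e^{-2})}{M}=\frac\alpha M.\qquad\square$$

**Lemma 8** *Let $C$ be the setup cost of $(x,y)$ in (P-G), and let $\delta=T|\mathcal T|G/M$. The expected setup cost of Algorithm 1 is at most $\alpha\,(C+\delta K(\mathcal N))$.*

*Proof* Let $W_{j,v}$ be the set $W$ just after slice $v$ is added at node $j$. This set does not depend on the thresholds. Since each $z_s$ is a grading, the setup cost is at most

$$\sum_{s,j}K_j(z_s^j)\le\sum_{j}\ \sum_{v:\,\ell_j^v\ge1}K_j(\ell^v_j)\,|New(W_{j,v},v)|.\tag{6}$$

By Lemma 7, the right-hand side has expectation at most $(\alpha/M)\sum_{j,v}K_j(\ell^v_j)$. The number of slices of period $s$ with $\ell^v_j=g$ is

$$\lceil My_s^{jg}\rceil-\lceil My_s^{j,g+1}\rceil\le M\big(y_s^{jg}-y_s^{j,g+1}\big)+1.$$

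Summing over $s$, $j$, and $g$, and using $K_j(g)\le K(\mathcal N)$, gives the bound. $\square$

**Lemma 9** *A solution of cost at most $\alpha\,(Z_G+\delta K(\mathcal N))$ can be found deterministically, in time polynomial in $M$ and the input size.*

*Proof* Let $\Psi$ be the right-hand side of (6) plus the sum of $\eta_R$ over all demands. For every outcome of the thresholds, $\Psi$ bounds the cost of the algorithm. The proofs of Lemmas 6 and 8 show that $\mathbb E[\Psi]\le\alpha(Z_G+\delta K(\mathcal N))$.

The quantity $\Psi$ is a linear combination of polynomially many indicators of the events $[a,b]\in New(W_{j,v},v)$ and $R\ge n$. Each such event is an intersection of conditions on distinct thresholds. After some thresholds have been fixed, its probability is thus a product of polynomially many known rational numbers. We fix the thresholds one at a time, each to whichever of its at most $M$ values minimizes the conditional expectation of $\Psi$. The final value of $\Psi$ is at most $\mathbb E[\Psi]$. $\square$

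Take $M=2000\,T|\mathcal T|G$. By Lemmas 3 and 9 and the inequality $K(\mathcal N)\le\mathrm{OPT}$, the cost is at most $1.0005\,\alpha\,\mathrm{OPT}\le7.598\,\mathrm{OPT}$. Letting $M$ tend to infinity instead gives $\mathrm{OPT}\le\alpha Z_G$. We have proved our main theorem.

**Theorem 1** *There is a deterministic polynomial-time 7.6-approximation algorithm for the graded tree JRP. For this problem, both (P-G) and (P) have integrality gap at most $8-3e^{-2}$.*

## 4 Concave Tree Joint Replenishment Problem

In this section, each node $j$ of a tree $\mathcal T$ with leaf set $\mathcal N$ has a *cost function* $c_j$ and a *transfer function* $f_j$ on $[0,\infty)$. These functions are continuous, nondecreasing, concave, and piecewise linear. They vanish at 0, and their pieces are listed in the input. For an order $S$, the *workload* $w_i(S)$ of a leaf is 1 if $i\in S$ and 0 otherwise. The workloads of the internal nodes and the setup cost are

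$$w_j(S)=\sum_{k:\,k'=j}f_k(w_k(S)),\qquad K(S)=\sum_{j\in\mathcal T}c_j(w_j(S)).$$

Fixed charges are included. Indeed, a positive workload at $j$ is at least the smallest positive value of $w_j(\{i\})$, so a jump at 0 can be replaced by a steep first piece without changing $K$.

To nest the three original cases, let each node pass to its parent the total cost of its subtree, and charge this total at the root. A tree node then adds a fixed charge to any positive workload, a laminar node applies $w\mapsto\min\{\kappa_F,w\}$, and a cardinality node applies $\psi$.

### 4.1 Reduction to Graded Trees

The grades will encode prices per unit of workload. There may be exponentially many relevant prices, so we keep only those arising from a given list $\mathcal S$ of $L+1$ subsets of $\mathcal N$. We require $\mathcal S$ to contain $\emptyset$ and $\mathcal N$.

Give the root a fictitious parent $r'$, all of whose prices are 0. For $S\in\mathcal S$ and each internal node $j$, from the root down, let the *price* $\lambda_j(S)$ be the right derivative of $c_j+\lambda_{j'}(S)f_j$ at $w_j(S)$. By concavity and induction, $0\le\lambda_j(S)\le\lambda_j(\emptyset)$. Sort the prices of node $j$, with repetitions, as $\lambda_j^0\ge\dots\ge\lambda_j^L$. Then $\lambda_j^0=\lambda_j(\emptyset)$.

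For $p,q\in\{0,\dots,L\}$ and an internal node $j$, define

$$\varphi_j(p,q)=\max_{0\le w\le w_j(\mathcal N)}\big\{c_j(w)+\lambda_{j'}^pf_j(w)-\lambda_j^qw\big\}.$$

For a leaf $i$, let $\varphi_i(p,0)=0$, and let $\varphi_i(p,q)=c_i(1)+\lambda^p_{i'}f_i(1)$ for $q\ge1$. With the convention $\sigma_{r'}=0$, put

$$\hat K(S)=\min\Big\{\sum_{j\in\mathcal T}\varphi_j(\sigma_{j'},\sigma_j)\;:\;\sigma\in\{0,\dots,L\}^{\mathcal T},\ \sigma_i\ge1\text{ for all }i\in S\Big\}.$$

**Lemma 10** *We have $\hat K(S)\ge K(S)$ for every $S$, with equality for $S\in\mathcal S$.*

*Proof* Let $\sigma$ be feasible for $S$. Write $w_j=w_j(S)$, and write $\mu_j=\lambda_j^{\sigma_j}$ when $j$ is not a leaf. For internal nodes $j$ and leaves $i$,

$$\varphi_j(\sigma_{j'},\sigma_j)\ge c_j(w_j)+\mu_{j'}f_j(w_j)-\mu_jw_j,\qquad \varphi_i(\sigma_{i'},\sigma_i)\ge c_i(w_i)+\mu_{i'}f_i(w_i).$$

When these inequalities are added, the price terms cancel, because $\mu_jw_j=\sum_{k:k'=j}\mu_jf_k(w_k)$ and $\mu_{r'}=0$. Thus $\hat K(S)\ge K(S)$.

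If $S\in\mathcal S$, choose $\sigma$ so that $\mu_j=\lambda_j(S)$ at internal nodes and $\sigma_i=w_i$ at leaves. Then $\mu_j$ is a supergradient of the concave function $c_j+\mu_{j'}f_j$ at $w_j$, and all the inequalities are tight. $\square$

Set $\varphi_j(L+1,q)=0$, and define $\Delta_j(p,q)=\varphi_j(p,q)-\varphi_j(p+1,q)$ for $p,q\in\{0,\dots,L\}$.

**Lemma 11** *For all $j$ and $p$, we have $0=\Delta_j(p,0)\le\Delta_j(p,1)\le\dots\le\Delta_j(p,L)$.*

*Proof* For a leaf, $\Delta_j(p,q)$ is 0 at $q=0$ and is a nonnegative constant for $q\ge1$. Let $j$ be internal. For all $w\ge 0$,

$$c_j(w)+\lambda_{j'}^pf_j(w)\le c_j(w)+\lambda_{j'}^0f_j(w)\le\lambda_j^0w.$$

Hence $\varphi_j(p,0)=0$ for every $p$, and so $\Delta_j(p,0)=0$. The function $\Delta_j(L,q)=\varphi_j(L,q)$ is nondecreasing in $q$ because $\lambda_j^q$ is nonincreasing. For $p,q<L$, it remains to show that

$$\varphi_j(p,q)+\varphi_j(p+1,q+1)\le\varphi_j(p,q+1)+\varphi_j(p+1,q).$$

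Let $w$ and $\bar w$ attain the two maxima on the left, in that order. On the right, substitute $\max\{w,\bar w\}$ in the first maximum and $\min\{w,\bar w\}$ in the second. The result exceeds the left-hand side by $(\lambda_j^q-\lambda_j^{q+1})(w-\bar w)$ if $w\ge\bar w$, and by $(\lambda_{j'}^p-\lambda_{j'}^{p+1})(f_j(\bar w)-f_j(w))$ otherwise. In both cases the excess is nonnegative. $\square$

**Lemma 12** *The function $\hat K$ is the setup cost of a graded tree that can be built in time polynomial in $L$ and the input size.*

*Proof* Replace each node $j$ by a downward path $j_0,\dots,j_L$. For $j\ne r$, the node $j_0$ is a child of $j'_L$. Item type $i$ is the leaf $i_L$. The positive grades are the pairs $(h,q)$, where $h$ is a depth occurring in $\mathcal T$ and $0\le q\le L$. A pair with smaller $h$ is higher, and for equal $h$ a pair with larger $q$ is higher.

For $h=dep(j)$, the cost of node $j_p$ is

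- $\Delta_j(p,q)$ at grade $(h,q)$;
- 0 at grade $(h-1,q)$ if $q>p$;
- $\infty$ at all other positive grades.

As the one exception, a leaf $i_L$ costs $\infty$ at grade $(dep(i),0)$. These costs are nonnegative by Lemma 11. They can be computed in polynomial time, since each maximum defining $\varphi_j$ is attained at a breakpoint or an endpoint.

Let $\sigma$ be feasible for $\hat K(S)$. If $j$ is a leaf with $\sigma_j=0$, give its whole path grade 0. Otherwise, with $h=dep(j)$, give $j_p$ the grade $(h-1,\sigma_{j'})$ for $p<\sigma_{j'}$ and the grade $(h,\sigma_j)$ for $p\ge\sigma_{j'}$. This is a grading that produces $S$, and the path of $j$ costs

$$\sum_{p=\sigma_{j'}}^L\Delta_j(p,\sigma_j)=\varphi_j(\sigma_{j'},\sigma_j).\tag{7}$$

Conversely, take a grading of finite cost that produces $S$. Each node $j_L$ has grade 0 or a grade $(dep(j),q)$. Set $\sigma_j=0$ or $\sigma_j=q$ accordingly. Then $\sigma_i\ge1$ for all $i\in S$. We show that the path of $j$ costs at least $\varphi_j(\sigma_{j'},\sigma_j)$.

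If $\sigma_j=0$, this bound is 0. Suppose that $\sigma_j\ge1$, and let $h=dep(j)$ and $p\ge\sigma_{j'}$. Node $j_p$ cannot have a grade $(h-1,q)$ with $q>p$. For $j=r$ no such grade exists, and for $j\ne r$ it would exceed the grade $(h-1,\sigma_{j'})$ of $j'_L$. Since the grade of $j_p$ is at least that of $j_L$, it must be $(h,q)$ with $q\ge\sigma_j$. By Lemma 11, $j_p$ costs at least $\Delta_j(p,\sigma_j)$, and (7) gives the bound. $\square$

### 4.2 Algorithm and Consequences

If $\mathcal S$ lists all subsets of $\mathcal N$, then Lemmas 10 and 12 show that $K$ is itself a graded tree cost, possibly of exponential size. Hence $K$ is monotone and submodular, and the gap bound of Theorem 1 applies to it.

For an efficient algorithm, solve (P) for $K$. Let $\mathcal S$ consist of $\emptyset$, $\mathcal N$, and the polynomially many sets in the support of the solution. By Lemma 10, this solution has the same cost under $\hat K$. By Lemma 3, the value of (P-G) for the graded tree of Lemma 12 is therefore at most $Z_P\le\mathrm{OPT}$. Also, $\hat K(\mathcal N)=K(\mathcal N)\le\mathrm{OPT}$. Lemma 9 with $\delta=1/2000$ now yields orders of total cost at most $7.598\,\mathrm{OPT}$ under $\hat K$. Their cost under $K$ is no larger, which proves the following theorem.

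**Theorem 2** *There is a deterministic polynomial-time 7.6-approximation algorithm for the concave tree JRP with explicitly given piecewise linear functions. For this problem, (P) has integrality gap at most $8-3e^{-2}$.*

Workloads can also measure quantities. Below each item type $i$, attach one new leaf for each demand $(i,t)$, with cost function 0 and transfer function $w\mapsto d_{it}w$. Treat each new leaf as an item type with that single demand. The workload of node $i$ is then the quantity of $i$ ordered.

**Corollary 1** *The ratio 7.6 also holds for the concave tree JRP in which the workload of each item type is the quantity ordered and each demand is served by one order.*

We close the section with the model of Levi et al. (2026). The item types have positive weights $\omega_i$ and are partitioned into categories $P_1,\dots,P_k$. The setup cost is $K(S)=F(\omega(S\cap P_1),\dots,\omega(S\cap P_k))$, where $F$ is nondecreasing and all its second partial derivatives are continuous and nonpositive. Such a function $K$ is monotone and submodular.

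**Corollary 2** *If $F(0)=0$ and $F$ can be evaluated at rational points in polynomial time, then this model has a $7.6k$-approximation algorithm.*

*Proof* Subadditivity and monotonicity give $K(S)\le\sum_{m=1}^kK(S\cap P_m)\le kK(S)$. Each summand is a concave function of $\omega(S\cap P_m)$. Interpolate this function linearly at 0 and at the points $1.0002^n\min_i\omega_i$, for $n=0,1,\dots$, until $\omega(\mathcal N)$ is exceeded. This uses polynomially many pieces and lowers each relevant value by a factor of at most 1.0002. The sum of the interpolants is a concave tree cost. Applying the algorithm above to it gives a ratio of at most $1.0002\cdot7.598\,k\le7.6k$. $\square$

## 5 Two-Tree Joint Replenishment Problem

In this section there are two kinds of tools, and each item type needs one specified tool of each kind. An order pays once for every tool that it needs. The tools of one kind define a tree cost, in which the root and leaves are free and there is one intermediate node per tool. They also define a laminar cost, with one machine per tool. The setup cost is thus a sum of two functions, each of which belongs to both classes.

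Fix $k\ge2$. The tools of the first kind are the $k$-subsets $A$ of $\{1,\dots,T\}$, and those of the second kind are the $2k$-subsets $B$. For each pair $A\subset B$ there is an item type $(A,B)$ that needs these two tools. It has one demand, due in period $\max A$. Its holding cost is 0 from any period in $[\min A,\max A]$, and $k$ from any earlier period. The tool costs $\kappa_Y$, which we choose later, are nonnegative and sum to 1.

**Lemma 13** *For every such choice of tool costs, $Z_P\le2$.*

*Proof* In period $s$, order the set $\{(A,B):s\in A\}$ to the extent $1/k$. Serve $(A,B)$ in equal parts from the periods in $A$, at no holding cost. A tool $Y$ is needed only in periods $s\in Y$, so the setup cost is at most $\sum_Y\kappa_Y|Y|/k\le2$. $\square$

Call an integral solution *punctual* if it has no holding cost, and let $X(Y)$ be the set of periods in which it needs tool $Y$.

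**Lemma 14** *If $T$ is large enough in terms of $k$, then for every probability distribution over punctual solutions, some tool $Y$ has $\mathbb E|X(Y)|>k/2$.*

*Proof* Suppose that $\mathbb E|X(Y)|\le k/2$ for all $Y$, and let $\varepsilon=1/\big(2k\binom{2k}{k}\big)$. Color each set $J=\{s_0<\dots<s_k\}$ of $k+1$ periods by the vector

$$\Big(\big\lfloor\varepsilon^{-1}\,\mathbb E\,|X(J\setminus\{s_n\})\cap[1,s_n]|\big\rfloor\Big)_{n=0,\dots,k}.$$

The number of colors is bounded in terms of $k$. By Ramsey's theorem, for large $T$ there are periods $t_1<\dots<t_{4k+1}$ all of whose $(k+1)$-subsets have the same color. Let $B=\{t_2,t_4,\dots,t_{4k}\}$, and let $I_m=(t_{2m-1},t_{2m+1}]$ for $m=1,\dots,2k$. These intervals are disjoint and cover $[\min B,\max B]$.

Consider a $k$-subset $A\subset B$ and an index $m$ with $t_{2m}\notin A$. The position of $t_{2m-1}$ in $A\cup\{t_{2m-1}\}$ equals the position of $t_{2m+1}$ in $A\cup\{t_{2m+1}\}$. These two sets have the same color, so $\mathbb E|X(A)\cap I_m|<\varepsilon$. There are $k\binom{2k}{k}$ such pairs $(A,m)$. Hence, with probability at least $1/2$, the set $X(A)\cap I_m$ is empty for all of them.

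Suppose that this event occurs, and let $A$ be any $k$-subset of $B$. Item type $(A,B)$ is ordered in some period $s\in[\min A,\max A]$, and $s\in X(A)\cap X(B)$. The interval $I_m$ containing $s$ must then have $t_{2m}\in A$. It follows that $\{t_{2m}:X(B)\cap I_m\ne\emptyset\}$ meets every $k$-subset of $B$, and so has at least $k+1$ elements. Therefore $\mathbb E|X(B)|\ge(k+1)/2$, a contradiction. $\square$

Now consider the finite zero-sum game in which one player picks a punctual solution, the other picks a tool $Y$, and the first pays $|X(Y)|$. By Lemma 14 and the minimax theorem, there is a probability vector $\kappa$ such that $\sum_Y\kappa_Y|X(Y)|\ge k/2$ for every punctual solution. Use this vector as the tool costs. Every solution that is not punctual costs at least $k$, so $\mathrm{OPT}\ge k/2$. By Lemma 13, the integrality gap is at least $k/4$.

**Theorem 3** *The integrality gap of (P) is unbounded for the two-tree JRP, even when each of the two summands is also a laminar cost and each item type needs only two tools.*

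## 6 Conclusion

The tree, laminar, and cardinality JRPs are instances of one model, a hierarchy of processes with ordered grades. A single rounding algorithm gives a constant guarantee for this model and for concave costs nested along a tree to any depth.

Several questions remain. We do not expect the ratio 7.6 to be tight, and it would be interesting to know whether the ratio of 2 for ordinary trees extends to graded trees. Our algorithm runs in polynomial time but uses many slices, so a faster combinatorial version would be useful. Finally, Theorem 3 concerns the relaxation (P). It does not show that the two-tree JRP is hard to approximate, and it leaves open how fast the gap grows with $T$.
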